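# Optimal Error-Bars for Decomposable Belief Nets with Sparse Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual error-bar around a belief net's response is justified by letting the count in every CPtable row grow. When domains are large, many rows are seen only a few times, or never. This paper finds the right error-bar in that situation, for a known decomposable structure with $n$ nodes and $m$ complete records.

We show that the maximum likelihood response is asymptotically normal, uniformly over domain sizes and CPtables, provided a scaled variance $V$ satisfies $mV^3/n^4\to\infty$. Its variance is consistently estimated from the distribution of two records drawn from the fitted net *without replacement*. This variance can exceed the Cramér–Rao value by an arbitrarily large factor.

Our main theorem shows that the resulting error-bar is nevertheless asymptotically optimal, with the exact constant. For a fixed graph, and evidence whose probability is bounded away from zero, no estimator does better in the worst case over priors whose samples differ from those of the true net in a small fraction of records. If the net has $O(m)$ entries of positive probability, a total variation ball of radius $O(m^{-1/2})$ suffices. Finally, a rule that is optimal in this sense at every net exists if and only if the structure is decomposable.

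## 1 Introduction

A belief net fitted to a training sample answers a query "What is $\Pr\{H\mid E\}$?" with an estimate, and the user needs to know how far off that estimate may be. Van Allen, Greiner and Hooper [VGH01] used the delta method to attach an error-bar to the response. They proved it valid for a fixed net as all counts tend to infinity, and studied small samples by simulation. They also compared it with the "complete structure" error-bar, which ignores the conditional independences.

Error-bars matter most when data are scarce. If a variable records a postcode, a drug or a word, there may be as many CPtable rows as records. The tables then cannot be estimated consistently, and the classical theory does not apply.

For example, let a root be uniform on $m$ values, and let its binary child always equal 1. With $m$ records and flat Dirichlet priors, the posterior mean of $\Pr\{\text{child}=1\}$ is at most $3/4$, yet the error-bar has width $O(m^{-1/2})$.

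This paper asks how narrow a valid error-bar can be when rows have few observations. We assume complete data and a known structure, and prove three results.

1. For decomposable structures, we give an explicit error-bar around the maximum likelihood response. Its validity requires a lower bound on the variance, but no condition on domain sizes or row counts (Theorem 1).
2. For a fixed decomposable graph and evidence that is not rare, this error-bar is locally asymptotically minimax, whatever the domain sizes (Theorem 2).
3. For every other graph, no single rule is locally minimax at all nets (Theorem 3).

The optimal variance lies between the two considered in [VGH01], and can be far from both. In a naive Bayes example with three records per row, the delta-method variance at the true parameters, the optimal variance and the complete-structure variance are in the approximate ratio $10:95:1023$.

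The main difficulty is the lower bound. Each record lies in one row of every table, so in general the problem does not split into independent strata. We approximate the response by a sum of exponentials of the counts. Tilting the sampling distribution by a positive sum of this kind gives *exactly* a mixture of belief nets, and these mixtures supply the least favourable priors.

Section 2 gives notation and background. Section 3 derives the error-bar, and Section 4 proves it optimal. Section 5 discusses earlier work.

## 2 Belief nets and family counts

Let $G$ be a DAG with nodes $1,\dots,n$ in topological order. Node $v$ has parents $\mathrm{Pa}(v)$, family $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$, and a variable $X_v$ with any nonempty finite domain. A *net* is a distribution $P(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{Pa}(v)})$, with zeros allowed. A *row* of $v$ is a value of $X_{\mathrm{Pa}(v)}$, and an *entry* is a value of $X_{\mathrm{Fa}(v)}$. We write $Pg$ for the mean of $g$ under $P$, and TV for total variation distance.

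We call $G$ *decomposable* if any two parents of a node are adjacent. Examples are naive Bayes nets, tree-augmented naive Bayes nets, and Markov chains of any order. Except in Section 4.4, $G$ is decomposable.

Join each $v\ge2$ to its last parent $u(v)$, or to $u(v)=1$ if it has none. Then $\mathrm{Pa}(v)\subseteq\mathrm{Fa}(u(v))$, and these links form a junction tree of the families. Every distribution proportional to a product of nonnegative functions of the families is a net: sum out the nodes in reverse order, absorbing the sum over $x_v$ into the factor of $u(v)$.

The sample $X^1,\dots,X^m$, with $m\ge3$, is drawn independently from $P$. Let $N_A(x)$ count the records that agree with $x$ on $A$. The *counts* $\mathcal N$ consist of all the functions $N_{\mathrm{Fa}(v)}$. The maximum likelihood net is $\hat P=\mu/m$, where

$$\mu(x)=N_{\mathrm{Fa}(1)}(x)\prod_{v\ge2}\frac{N_{\mathrm{Fa}(v)}(x)}{N_{\mathrm{Pa}(v)}(x)},\tag{1}$$

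with $0/0=0$. The next fact is classical [Sun75, Lau96].

**Lemma 1** *Given $\mathcal N$, the record $X^1$ has distribution $\hat P$, and the pair $(X^1,X^2)$ has distribution*

$$\hat P_2(x,y)=\prod_v\frac{N_{\mathrm{Fa}(v)}(x)}{N_{\mathrm{Pa}(v)}(x)}\cdot\frac{N_{\mathrm{Fa}(v)}(y)-1\{x_{\mathrm{Fa}(v)}=y_{\mathrm{Fa}(v)}\}}{N_{\mathrm{Pa}(v)}(y)-1\{x_{\mathrm{Pa}(v)}=y_{\mathrm{Pa}(v)}\}}.\tag{2}$$

**Proof.** Samples with the same counts are equally likely. Build such a sample one variable at a time. Since $\mathrm{Pa}(v)\subseteq\mathrm{Fa}(u(v))$, every admissible choice of the earlier variables puts the right number of records in each row of $v$. The admissible choices for variable $v$ are the arrangements of the prescribed values within these rows, and their number does not depend on the earlier choices. Each arrangement is therefore uniform, which gives both formulas. □

By exchangeability, $\mu$ has the observed counts as its family marginals.

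## 3 Error-Bars for Query Responses

A query consists of two arbitrary events $H$ and $E$. Its answer is $q(P)=P(H\mid E)$, and the response is $\hat Q=q(\hat P)$.

For any function $g$, let $F(g)=\sum_x\mu(x)g(x)$. By Lemma 1,

$$F(g)=\mathbb E\Big[\sum_ig(X^i)\,\Big|\,\mathcal N\Big].\tag{3}$$

Put $V_P(g)=\operatorname{Var}F(g)/m$. Then $\sqrt{V_P(\cdot)}$ is a seminorm, and $V_P(g)\le Pg^2$. For a query, define

$$g_P=1_E\,(1_H-q(P)),\qquad V=V_P(g_P),\qquad \sigma=\sqrt V/P(E).$$

Let $\hat g=1_E(1_H-\hat Q)$. We propose the interval

$$\hat Q\pm z_{\delta/2}\frac{\hat\sigma}{\sqrt m},\qquad \hat\sigma^2=\frac{m}{\hat P(E)^2}\Big(-\sum_{x,y}\hat P_2(x,y)\,\hat g(x)\hat g(y)\Big)_+,\tag{4}$$

where $z_{\delta/2}=\Phi^{-1}(1-\delta/2)$.

The analysis rests on a deterministic bound on the effect of deleting records. For a statistic $f$, let $\Delta_jf$ be its value minus its value after record $j$ is deleted.

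**Lemma 2** *If $|g|\le1$ and $F=F(g)$, then for every sample,*

$$|\Delta_jF|\le3n,\qquad \sum_{i\ne j}|\Delta_i\Delta_jF|\le6n^2 .$$

**Proof.** Let $\hat\theta_v$ be the fitted table of $v$. Let $\theta'_v$ be the table fitted without record $j$, except that a row containing only $j$ is left unchanged. Let $M_v$ be the measure that follows the marginal of $\mu$ on nodes $1,\dots,v$ and then the tables $\theta'_{v+1},\dots,\theta'_n$. Thus $M_n=\mu$ and $M_0=m\prod_v\theta'_v$. The fit without $j$ is $(m-1)\prod_v\theta'_v$, so

$$\Delta_j\mu=\prod_v\theta'_v+\sum_{v=1}^n(M_v-M_{v-1}).$$

The tables $\hat\theta_v$ and $\theta_v'$ differ only in the row containing $j$. If that row has count $N$, then $N(\hat\theta_v-\theta'_v)=\delta_{X^j_v}-\theta'_v$ there. The row has $\mu$-mass $N$. Hence $M_v-M_{v-1}$ is the difference of two probability distributions, generated as follows:

- Draw nodes $1,\dots,v-1$ from $\hat P$ conditioned on this row.
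- Take $x_v=X^j_v$ in the first distribution, and draw $x_v$ from $\theta'_v$ in the second.
- Draw the later nodes from $\theta'$.

So $\Delta_jF$ is a signed sum of $2n+1$ expectations of $g$, which proves the first bound.

Each of these $2n+1$ distributions is generated by a *run* of at most $n$ picks. A pick chooses a record uniformly among those that match the current configuration on a given set of nodes, and copies its values on one family. The conditional draw above is made by moving outward from $u(v)$ in the junction tree on $1,\dots,v-1$. A draw from $\theta'$ excludes $j$ unless $j$ is the only match.

Now delete a record $i\ne j$. A pick conditioned not to choose $i$ has the same law as the corresponding pick in the smaller sample. The two runs can therefore be coupled to agree unless the first picks $i$. The expectation of $g$ changes by at most twice the probability of that event. These probabilities sum to at most $n$ over $i$, so the second sum is at most $2n(2n+1)\le6n^2$. □

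**Theorem 1** *Let $G$ be decomposable. If $|g|\le1$ and $V_P(g)>0$, then the Wasserstein distance between $\sqrt{m/V_P(g)}\,(\hat Pg-Pg)$ and a standard normal variable is at most*

$$18\,n^2\big/\sqrt{m\,V_P(g)^3}.$$

*Along any sequence of decomposable structures, domains, nets and queries with $mV^3/n^4\to\infty$, the variable $\sqrt m(\hat Q-q(P))/\sigma$ is asymptotically standard normal, and $\hat\sigma/\sigma\to1$ in probability. The coverage of (4) then tends to $1-\delta$.*

**Proof.** For $|g|\le 1$, put $F=F(g)$ and

$$W=\sum_jg(X^j)\,\Delta_jF .$$

Lemma 2 gives $|\Delta_iW|\le9n^2$. The Efron–Stein inequality [BLM13] states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on $X^i$. Hence

$$\operatorname{Var}(W/m)\le81n^4/m.\tag{5}$$

The value of $F$ without record 1 is $(m-1)\mathbb E[g(X^2)\mid\mathcal N,X^1]$. Lemma 1 therefore gives

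$$\hat V(g):=\mathbb E[W/m\mid\mathcal N]=m(\hat Pg)^2-(m-1)\sum_{x,y}\hat P_2(x,y)g(x)g(y),$$

and taking expectations,

$$\mathbb E\,W/m=V_P(g)+(Pg)^2.\tag{6}$$

Let $s^2=mV_P(g)$ and $Z=(F-mPg)/s$. Suppose first that $Pg=0$. By Stein's method [CGS11], it suffices to bound $|\mathbb E[Z\psi(Z)-\psi'(Z)]|$ for $|\psi'|\le1$ and $|\psi''|\le2$. The variable $Z-\Delta_jF/s$ is independent of $X^j$, so (3) gives

$$\mathbb E[Z\psi(Z)]=\frac1s\sum_j\mathbb E\big[g(X^j)\{\psi(Z)-\psi(Z-\Delta_jF/s)\}\big].$$

This differs from $\mathbb E[\psi'(Z)W/s^2]$ by at most $9n^2m/s^3$. By (5) and (6), $\mathbb E|W/s^2-1|\le9n^2\sqrt m/s^2$. Since $V_P(g)\le1$, the stated bound follows.

For general $Pg$, use the same display with the factor $g(X^j)-Pg$ in place of $g(X^j)$, and make the same change in $W$. The Taylor error is unchanged, because $\mathbb E|g-Pg|\le1$. The modified $W$ has mean $s^2$, and its deletion differences are at most $18n^2$. The Stein solution actually satisfies $|\psi'|\le\sqrt{2/\pi}$, and for $n\ge2$ the proof of Lemma 2 gives the sharper constants $2n+1$ and $2n(2n+1)$. The total is at most $(1+2\sqrt{2/\pi})(2n+1)^2\le18n^2$ times $(mV_P(g)^3)^{-1/2}$. For $n=1$, we have $\Delta_jF=g(X^j)$ and the bound is immediate from the same calculation.

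Now take $g=g_P$, for which $Pg=0$ and $V\le P(E)$. Since $\operatorname{Var}\hat P(E)\le P(E)/m$ and $mP(E)\to\infty$, we have $\hat P(E)/P(E)\to1$ in probability. Asymptotic normality follows from $\hat Q-q(P)=\hat Pg/\hat P(E)$. In particular, $\hat Q-q(P)=O_P((mV)^{-1/2})$.

By (5) and (6), $\hat V(g)/V\to1$ in probability. By Lemma 2, the quadratic form $\hat V$ comes from a bilinear form bounded by $3n$ in supremum norm. So

$$|\hat V(\hat g)-\hat V(g)|\le6n|\hat Q-q(P)|=o_P(V).$$

Finally $\hat P\hat g=0$, so $\hat\sigma^2=\frac m{m-1}\hat V(\hat g)_+/\hat P(E)^2$. □

**Limiting Cases:** For $g=g_P$, define

$$\varphi_v=\mathbb E[g\mid X_{\mathrm{Fa}(v)}]-\mathbb E[g\mid X_{\mathrm{Pa}(v)}],\qquad V_0=\sum_vP\varphi_v^2,\qquad V_1=Pg^2 .$$

Then $V_0/(mP(E)^2)$ is the Cramér–Rao bound. It is the variance formula of [VGH01], evaluated at the true tables with expected row counts as denominators. Likewise $V_1$ gives the complete-structure variance.

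**Proposition 1** *Let $R$ be the expected total number of nonempty rows. Let $\alpha$ be the probability that record 1 shares a row with another record at some node $v\ge2$. Then*

$$0\le V-V_0\le nR/m,\qquad 0\le V_1-V\le4n\alpha .$$

**Proof.** Write $\mathbb E[g\mid X_{\le v}]-\mathbb E[g\mid X_{<v}]=\varphi_v+\psi_v$. Within a row $f$ of $v$, the variables $X_{<v}$ and $X_v$ are independent. The function $\psi_v$ has mean zero in each of them separately, and $\mathbb E[\psi_v^2\mid f]\le1$.

All the $\varphi_v$ and $\psi_v$ are orthogonal, and $\sum_i\varphi_v(X^i)$ is a function of $\mathcal N$. Hence $V=V_0+V_P(\sum_v\psi_v)$. By the construction in Lemma 1, $F(\psi_v)$ is the conditional mean, given $\mathcal N$, of

$$\sum_{f:\,N_f>0}\ \frac1{N_f}\sum_{i,j\text{ in row }f}\psi_v(X^i_{<v},X^j_v).$$

Given the row memberships, these terms are centred and uncorrelated. Each nonempty row therefore contributes at most 1 to the variance, and Cauchy–Schwarz gives the first claim.

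If record 1 shares no row at any $v\ge2$, then by (1) its deletion only removes a unit mass at $X^1$. So $\Delta_1F=g(X^1)$ on that event. By (6), $V=\mathbb E[g(X^1)\Delta_1F]$, and Lemma 2 gives the second claim. □

**Naive Bayes Example:** Let the root be uniform on $K$ values, and let the other nodes be its children. Conditionally on the root, decompose $g$ into orthogonal interactions $g_A$, indexed by sets $A$ of children.

In a row with $N\ge1$ records, the term $g_A$ contributes $N^{2-|A|}$ times its conditional second moment to $\operatorname{Var}F$. Summing over rows gives

$$V=Pg_\emptyset^2+\sum_{A\ne\emptyset}\mathbb E\big[(1+N')^{1-|A|}\big]\,Pg_A^2,\qquad N'\sim\mathrm{Bin}(m-1,1/K).\tag{7}$$

The delta method gives weight 0 to every interaction with $|A|\ge2$, and the complete structure gives it weight 1. If $m/K\to\lambda$, the correct weight for a pairwise interaction is $(1-e^{-\lambda})/\lambda$.

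Take ten independent fair binary children, independent of the root, and ask for the probability that all equal 1. At $\lambda=3$, in units of $4^{-10}$,

$$V_0=10,\qquad V\to94.7\ldots,\qquad V_1=1023 .$$

With $k$ children, the limit of $V/V_0$ is at least $e^{-\lambda}(2^k-1)/k$.

**Computational Issues:** Equation 2 describes a belief net with the same graph and paired variables. Suppose each family takes at most $d\le m$ values in the sample, and $H$ and $E$ are conjunctions of conditions on single variables. Eliminating the nodes in reverse order then evaluates (4) from the counts in $O(nd^2)$ arithmetic operations.

## 4 Optimality of the Error-Bars

An estimator that always outputs $q(P)$ is perfect at $P$, so optimality must refer to a neighbourhood of $P$. We describe neighbourhoods by priors.

A prior $\pi$ generates data by drawing a net $P'$, with the same structure and domains as $P$, and then $m$ records from $P'$. Call $\pi$ *$\eta$-close to $P$* if this sample can be coupled with a sample from $P$ so that on average at most $\eta m$ records differ. In particular, $\pi$ is $\eta$-close whenever $\mathbb E_\pi\mathrm{TV}(P',P)\le\eta$.

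Fix $w>0$. An estimator $\tilde Q$ *misses* if $|\tilde Q-q(P')|>w/\sqrt m$. Put

$$\beta(P)=2\Phi(-w/\sigma),$$

with $\beta(P)=0$ if $\sigma=0$.

**Theorem 2** *Fix a decomposable graph $G$ and numbers $w,\varepsilon>0$. The following statements hold uniformly over all domains, nets $P$ and queries with $P(E)\ge\varepsilon$.*

*(a) For sufficiently small $\eta$ and sufficiently large $m$, the response $\hat Q$ misses with probability at most $\beta(P)+\varepsilon$ under every prior that is $\eta$-close to $P$.*

*(b) For every $\eta>0$ and sufficiently large $m$, there is a prior, $\eta$-close to $P$, under which every estimator misses with probability at least $\beta(P)-\varepsilon$.*

*(c) For every $D$ there is an $r$ with the following property. If $m$ is sufficiently large and at most $Dm$ entries have positive probability under $P$, then the prior in (b) can be supported on nets with $\mathrm{TV}(P',P)\le r/\sqrt m$.*

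The estimators in (b) and (c) may be biased, and may depend on $P$ and on the prior. In the proofs, constants $C$ never depend on $m$, the domains, the net or the query.

### 4.1 Three Lemmas

**Lemma 3** *If $\pi$ is $\eta$-close to $P$ and $|g|\le1$, then*

$$\mathbb E_\pi|P'g-Pg|+\mathbb E_\pi|V_{P'}(g)-V_P(g)|\le C(\eta+m^{-1/2}).$$

*Moreover, $\mathbb E_\pi|\beta(P')-\beta(P)|\to0$ as $\eta\to0$ and $m\to\infty$, uniformly over $P(E)\ge\varepsilon$.*

**Proof.** Replacing one record changes the sample mean of $g$, and also $W/m$, by at most $C/m$. Under any net, both statistics have standard deviation at most $C/\sqrt m$. Compare their values on the coupled samples and use (6).

For the last claim, apply the inequality to $1_E$, $1_{H\cap E}$ and $g_P$. The seminorm property gives

$$\big|\sqrt{V_{P'}(g_{P'})}-\sqrt{V_{P'}(g_P)}\big|\le|q(P')-q(P)|,$$

and $2\Phi(-w/\sigma)$ is uniformly continuous in $\sigma\ge0$. □

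Call a sequence of statistics $f$ *stable* if it meets two conditions:

- $|\Delta_jf|\le C$, both on the sample and after any one record is deleted;
- $\mathbb E(\sum_{j\ne i}|\Delta_i\Delta_jf|)^2\le C$ for every $i$.

Linear combinations of stable statistics are stable. By Lemma 2, $F(g)$ is stable when $|g|\le1$.

**Lemma 4** *If $f$ is stable and $\operatorname{Var}f/m\to v$, then $(f-\mathbb Ef)/\sqrt m$ converges in law to $N(0,v)$, and each of its exponential moments stays bounded.*

**Proof.** The moment bound is the bounded differences inequality [BLM13]. Let $\mathbb E_j$ denote conditioning on the first $j$ records. The martingale differences of $f$ are $d_j=(\mathbb E_j-\mathbb E_{j-1})\Delta_jf$, and they are bounded. By the martingale central limit theorem [HH80], it suffices to prove $\operatorname{Var}(\sum_jd_j^2)=O(m)$.

Fix $i$. Omit the term $d_i^2$, and for $j>i$ compute $d_j$ with record $i$ deleted. The resulting sum does not depend on $X^i$. It differs from $\sum_jd_j^2$ by at most

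$$C+C\sum_{j>i}(\mathbb E_j+\mathbb E_{j-1})|\Delta_i\Delta_jf|.$$

For nonnegative $b_j$, duality and Doob's maximal inequality give $\|\sum_j\mathbb E_jb_j\|_2\le2\|\sum_jb_j\|_2$, and likewise with $\mathbb E_{j-1}$. So the displayed quantity is bounded in $L^2$, and Efron–Stein completes the proof. □

We now introduce the exponentials. Let $\mathcal A$ be the list of the $2n-1$ sets $\mathrm{Fa}(1),\dots,\mathrm{Fa}(n),\mathrm{Pa}(2),\dots,\mathrm{Pa}(n)$. For $z$ in the support of $P$ and $A\in\mathcal A$, put

$$\lambda(z)=mP(z),\qquad\lambda_A(z)=mP(X_A=z_A),\qquad y_A(z)=N_A(z)/\lambda_A(z).$$

The $\lambda$'s are held fixed when records are deleted. For a vector $\kappa=(\kappa_A)$ of nonnegative integers with sum $|\kappa|$, define

$$a_{z,\kappa}(x)=\exp\Big(-\sum_A\kappa_A\frac{1\{x_A=z_A\}}{\lambda_A(z)}\Big),\qquad e_{z,\kappa}=\prod_ia_{z,\kappa}(X^i)=e^{-\kappa\cdot y(z)}.$$

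From $1-e^{-t}\le t$ we obtain

$$P(1-a_{z,\kappa})\le|\kappa|/m,\qquad\sum_z\lambda(z)\big(1-a_{z,\kappa}(x)\big)\le|\kappa|.\tag{8}$$

For fixed $\kappa$ and $|h|\le1$, the statistic $\sum_z\lambda(z)h(z)e_{z,\kappa}$ is stable. Indeed, writing $a=a_{z,\kappa}$,

$$|\Delta_je_{z,\kappa}|\le1-a(X^j),\qquad|\Delta_i\Delta_je_{z,\kappa}|\le(1-a(X^i))(1-a(X^j)).$$

The sum $\sum_{j\ne i}(1-a(X^j))$ has independent terms in $[0,1]$ and mean at most $|\kappa|$, so it is bounded in $L^2$. Now condition on $X^i$, and use Minkowski's inequality and (8).

**Lemma 5** *Given $n$, $D$ and $\zeta>0$, there are finitely many constants $c_\kappa$ with the following property. If at most $Dm$ entries have positive probability and $|g|\le1$, then*

$$\tilde F=\sum_{z,\kappa}\lambda(z)g(z)\,c_\kappa\,e_{z,\kappa}\qquad\text{satisfies}\qquad\operatorname{Var}(F(g)-\tilde F)\le\zeta m .$$

**Proof.** By (1), $\mu(z)=\lambda(z)\Lambda(y(z))$, where

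$$\Lambda(y)=\prod_vy_{\mathrm{Fa}(v)}\Big/\prod_{v\ge2}y_{\mathrm{Pa}(v)},$$

and $\Lambda=0$ if a coordinate vanishes.

Let $\delta>0$ be small. Choose a smooth cutoff $\chi$, with values in $[0,1]$ and compact support in the open orthant, that equals 1 on $[\delta,1/\delta]^{\mathcal A}$. Choose it with $|\partial\chi/\partial\log y_A|\le2$. We bound the error from the cutoff first, and then the error from approximating $\Lambda\chi$.

*The cutoff.* Put $F_{\rm out}=\sum_z\mu(z)g(z)(1-\chi(y(z)))$. For $\mu(z)>0$, let

$$\ell_j(z)=\sum_A1\{X^j_A=z_A\}/N_A(z).$$

Since $\mu$ has the observed marginals,

$$\sum_z\mu(z)\ell_j(z)=2n-1=\sum_j\ell_j(z).\tag{9}$$

Deleting $j$ changes the $z$-term of $F_{\rm out}$ by at most $C\mu(z)\ell_j(z)$, where $C$ depends only on $n$. To see this, note that if some count $N_A(z)$ falls to zero, then the term becomes zero and $\ell_j(z)\ge1$. Otherwise the coordinates $\log y_A(z)$ change by at most $2\ell_j(z)$ in total.

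Call $z$ *good* if $y(z)\in[2\delta,1/\delta]^{\mathcal A}$, and *bad* otherwise. A good term is zero both before and after the deletion. Using both identities in (9),

$$\sum_j(\Delta_jF_{\rm out})^2\le C\mu(\text{bad})\le C\sum_A\#\{i:\ y_A(X^i)\notin[2\delta,1/\delta]\}.$$

At most $2\delta m$ records have $y_A(X^i)<2\delta$. Also,

$$\mathbb E\,y_A(X^1)\le1+\mathbb E[1/\lambda_A(X^1)]\le1+D,$$

since $m\,\mathbb E[1/\lambda_A(X^1)]$ counts the values of $X_A$ with positive probability. Markov's inequality and Efron–Stein give $\operatorname{Var}F_{\rm out}\le C(3+D)\delta m$.

*The approximation.* In the variables $e^{-y_A}$, the function $\Lambda\chi$ extends smoothly to the closed unit cube. There it can be approximated uniformly, together with its gradient, by a polynomial. This gives $\Psi(y)=\sum_\kappa c_\kappa e^{-\kappa\cdot y}$ such that every partial derivative of $\Lambda\chi-\Psi$ is at most $\delta$ in absolute value on the closed orthant.

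Deleting $j$ therefore changes $F(g)-F_{\rm out}-\tilde F$ by at most

$$\delta\sum_z\lambda(z)\sum_A1\{X_A^j=z_A\}/\lambda_A(z)=(2n-1)\delta .$$

Its variance is at most $4n^2\delta^2m$. Taking $\delta$ small proves the lemma. □

### 4.2 Results for Nets with $O(m)$ Entries

**Proof of Theorem 2(c).** Suppose the claim fails for some $D$. Then there is a sequence of nets and queries, with $m\to\infty$ and $r_m\to\infty$, such that every prior on the ball of radius $r_m/\sqrt m$ admits an estimator with miss probability below $\beta(P)-\varepsilon$.

Pass to a subsequence on which $V\to v$ and $P(E)\to p$. We must have $v>0$, since otherwise $\beta(P)\to0$. Put $z_0=wp/\sqrt v$, so that $\beta(P)\to2\Phi(-z_0)$.

*Step 1: a Gaussian limit.* Fix $\gamma\in(0,1)$ and an integer $J\ge2$. Let $g=g_P$ and $F=F(g)$. Take $\tilde F$ from Lemma 5 with $\zeta=\gamma v$, and put

$$B=\sum_{z,\kappa}\lambda(z)\,|c_\kappa|\,e_{z,\kappa}.$$

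By Lemma 4, along a further subsequence, the centred vector $(F,\tilde F,B)/\sqrt m$ converges to a Gaussian vector $(Z,\tilde Z,Z_B)$. Write $\tilde v=\operatorname{Var}\tilde Z$ and $c=\operatorname{Cov}(Z,\tilde Z)$. Since $\operatorname{Var}(Z-\tilde Z)\le\gamma v$,

$$c>0,\qquad c^2\ge(1-\gamma)v\tilde v.\tag{10}$$

Set $\tau=2(1+\gamma)wp/c$ and $L=J\tau$. For $t\in\{\tau,2\tau,\dots,L\}$, define a distribution $\mathbb M_t$ on samples by

$$\frac{d\mathbb M_t}{dP^m}\ \propto\ \exp\Big(\frac{LB+t\tilde F}{\sqrt m}\Big).$$

The bounded exponential moments let us pass to the Gaussian limit under these tilts. Thus, under $\mathbb M_t$,

$$\mathbb E\,F/\sqrt m\to b+tc,\qquad\operatorname{Var}(F/\sqrt m)\to v,\tag{11}$$

where $b=L\operatorname{Cov}(Z,Z_B)$. In the same way,

$$1-\mathrm{TV}(\mathbb M_t,\mathbb M_{t+\tau})\to2\Phi(-\tau\sqrt{\tilde v}/2).\tag{12}$$

*Step 2: each $\mathbb M_t$ comes from a prior.* Write $s=(z,\kappa)$. The exponent above equals $\sum_s\rho_se_s$, where

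$$\rho_s=\lambda(z)\big(L|c_\kappa|+t\,g(z)c_\kappa\big)/\sqrt m\ \ge0,\qquad\sum_s\rho_s\le C\sqrt m .$$

For a vector $\omega=(\omega_s)$ of nonnegative integers, put

$$a_\omega=\prod_sa_s^{\omega_s},\qquad P_\omega(x)=P(x)a_\omega(x)/Pa_\omega .$$

This is a net on $G$, because $a_\omega$ is a product of functions of the families. Expanding the exponential gives

$$\exp\Big(\sum_s\rho_se_s\Big)\prod_iP(X^i)=\sum_\omega\Big[(Pa_\omega)^m\prod_s\frac{\rho_s^{\omega_s}}{\omega_s!}\Big]\prod_iP_\omega(X^i).$$

So $\mathbb M_t$ is exactly the law of the sample under the prior $\pi_t$ whose weights are proportional to the brackets.

*Step 3: the prior is local.* Given the sample, the $\omega_s$ are independent Poisson variables with means $\rho_se_s\le\rho_s$. Hence $\mathbb E\sum_s\omega_s\le C\sqrt m$. Both $P$ and $P_\omega$ dominate $P(x)a_\omega(x)$, so (8) gives

$$\mathrm{TV}(P_\omega,P)\le1-Pa_\omega\le\frac Cm\sum_s\omega_s .$$

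Therefore $\mathbb E_{\pi_t}\mathrm{TV}(P_\omega,P)\le C/\sqrt m$.

*Step 4: the answer is nearly constant under $\pi_t$.* By (3), $F$ has mean $mP_\omega g$ under $P_\omega$. The law of total variance gives

$$\operatorname{Var}_{\mathbb M_t}(F/\sqrt m)=\mathbb E_{\pi_t}V_{P_\omega}(g)+\operatorname{Var}_{\pi_t}(\sqrt m\,P_\omega g).$$

The left side tends to $v$ by (11). So does the first term on the right, by Step 3 and Lemma 3. Hence $\sqrt m\,P_\omega g\to b+tc$ in probability. Since $q(P_\omega)-q(P)=P_\omega g/P_\omega(E)$,

$$\sqrt m\,\big(q(P_\omega)-q(P)\big)\to(b+tc)/p\quad\text{in }\pi_t\text{-probability}.\tag{13}$$

*Step 5: testing.* Consecutive limits in (13) are $2(1+\gamma)w$ apart. Given any estimator $\tilde Q$, test $t$ against $t+\tau$ by comparing $\sqrt m(\tilde Q-q(P))$ with their midpoint.

Outside events of vanishing probability, a wrong decision under $\pi_t$ means that $\tilde Q$ misses on the high side. A wrong decision under $\pi_{t+\tau}$ means that it misses on the low side. The two error probabilities of any test sum to at least the left side of (12).

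Add these inequalities over the $J-1$ consecutive pairs, and use (10). Under the uniform mixture of the $\pi_t$, every estimator misses with probability at least

$$\Big(1-\frac1J\Big)\,2\Phi\Big(-\frac{1+\gamma}{\sqrt{1-\gamma}}\,z_0\Big)-o(1),$$

where the $o(1)$ does not depend on the estimator. By Step 3, conditioning this prior on the ball of radius $r_m/\sqrt m$ changes the bound by $o(1)$. Small $\gamma$ and large $J$ now give a contradiction. □

### 4.3 Results for Arbitrary Domain Sizes

**Proof of Theorem 2(b).** Fix an integer $k\ge2$. Draw $km$ records from $P$, let $P_1$ be the net fitted to them, and let $\pi_0$ be the law of $P_1$. At most $nkm$ entries have positive probability under $P_1$.

We claim that $\pi_0$ is $(2n/k)$-close to $P$. Condition on the counts of the large sample and on its first $i<m$ records. By Lemma 1, record $i+1$ follows the net fitted to the remaining records.

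By Lemma 2, deleting $i$ records changes $\mu$ by at most $3ni$ in $\ell^1$. So that net is within total variation $(3ni+i)/(2km)\le2n/k$ of $P_1$. Couple each of the first $m$ records in turn with a fresh draw from $P_1$. This proves the claim.

Choose $k$ large. By Lemma 3, for large $m$, with $\pi_0$-probability at least $1-\varepsilon/3$ we have

$$P_1(E)\ge\varepsilon/3,\qquad\beta(P_1)\ge\beta(P)-\varepsilon/3 .$$

Replace each such $P_1$ by the prior from part (c), applied with $D=nk$ and $\varepsilon/3$. The resulting mixture is $(2n/k+r/\sqrt m)$-close to $P$. Every estimator misses with probability at least $\beta(P)-\varepsilon$, even if it is told $P_1$. □

**Proof of Theorem 2(a).** Uniformly over nets with $P'(E)\ge\varepsilon/2$, the response misses with probability $\beta(P')+o(1)$. Along sequences whose variance $V$ stays bounded below, this is Theorem 1. Along sequences with $V\to0$, it follows from Chebyshev's inequality. Average over the prior and apply Lemma 3. □

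### 4.4 Results for Other Structures

Now let $G$ be any DAG. A *rule* computes an estimate from the domains, the query and the sample. Its *local risk* at $P$ is the supremum of its miss probability over priors on $G$ that are $\eta$-close to $P$.

Call a rule *efficient* if the following holds for all $w,\varepsilon>0$, all sufficiently small $\eta$, and then all sufficiently large $m$. At every net and query with $P(E)\ge\varepsilon$, its local risk is within $\varepsilon$ of the best achieved by an estimator that is told $P$.

**Theorem 3** *An efficient rule exists for $G$ if and only if $G$ is decomposable. In that case the maximum likelihood response is efficient.*

**Proof.** Theorem 2 gives the positive statement.

Suppose instead that $a\to c\leftarrow b$, with $a$ and $b$ nonadjacent. Give $a$ and $b$ domains of size $K=\lceil\sqrt{2m}\rceil$, make $c$ binary, and give every other node a single value. In every net on $G$, the variables $X_a$ and $X_b$ are then independent.

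For a binary $K\times K$ matrix $f$, let $P_f$ make $X_a$ and $X_b$ uniform and set $X_c=f(X_a,X_b)$. The query is $\Pr\{X_c=1\}$, and $w=1/16$.

Choose $f$ uniformly at random. The sample leaves $M\ge m$ cells of $f$ unseen. Given the sample, the answer is a constant plus $\mathrm{Bin}(M,1/2)/K^2$. Each binomial value has probability at most $M^{-1/2}$. So any rule is within $w/\sqrt m$ of the answer with probability at most $2wK^2/m+m^{-1/2}\to1/4$.

By Hoeffding's inequality, with probability tending to one, all row and column means of $f$ are within $m^{-1/8}$ of $1/2$. For large $m$, some such $f$ makes the rule miss with probability at least $1/2$ under $P_f$.

An estimator that is told $f$ can use

$$Q^*=\frac1m\sum_i\big(X^i_c-f(X^i_a,X^i_b)\big)+\frac1{m^2}\sum_{i,j}f(X^i_a,X^j_b).$$

This is unbiased under every net on $G$. Under a prior $\eta$-close to $P_f$, its first term has average variance at most $\eta/m$.

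Its second term is the fitted mean of $f$ for two nodes with no arc, which is a decomposable structure. Proposition 1 gives $V_{P_f}(f)=O(m^{-1/4})$ for that structure. By Lemma 3, the mean squared error of $Q^*$ is at most $C(\eta+m^{-1/4})/m$. Its local risk is therefore arbitrarily small for small $\eta$ and large $m$, so the rule is not efficient. □

### 4.5 Discussion

Theorem 2 shows that the gap between $V$ and $V_0$ cannot be removed by smoothing, shrinkage or a better prior, except at the cost of doing worse nearby. In the ten-child example, consider any interval whose width is the nominal 95% width computed from $V_0$. By Theorem 2(c), for large $m$ its coverage is below 48% at some net within $O(m^{-1/2})$ of the stated one.

Theorem 3 concerns optimality only. Any DAG can be made decomposable by adding arcs, and Theorem 1 then applies to the enlarged graph. The resulting error-bar may be wider than necessary for the original one.

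## 5 Related Work

The delta-method error-bars of [VGH01, VSGH08] are justified for a fixed net as counts grow. Hooper [Hoo08] identified queries with exact beta posteriors. Hooper et al. [HAGH09] introduced *network doubling* to improve posterior variance approximations. Equation 2 uses their device, with sampling without replacement in place of Dirichlet reinforcement. Nakamura et al. [NNY26] compute the variance of a marginal under parameter uncertainty for bounded treewidth. These results do not give coverage or optimality when row counts stay bounded.

The conditional law in Lemma 1, and with it the unbiasedness of fitted probabilities, is classical [Sun75, Lau96]. Grünewälder and Obermayer [GO11] prove optimality among unbiased estimators for acyclic Markov reward processes. Such optimality leaves open whether a biased estimator does better, which is the question Theorem 2 answers. Koehler [Koe86] studies goodness-of-fit statistics for sparse tables. Our use of second differences for normal approximation follows Chatterjee [Cha08], and the coupling in Section 4.3 is a finite de Finetti argument in the spirit of [DF80].

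Efficiency theory for graphical models computes bounds such as $V_0$ for a fixed model [RS20, NGL26]. Robins and Ritov [RR97] showed that such bounds can mislead in high dimensions, and the example in Theorem 3 uses their idea of an unlearnable table.

The closest lower bounds known to us come from the theory of incidental parameters [NS48, Str96, Zha05]. That theory treats independent strata, as in the naive Bayes example. Polyanskiy and Wu [PW19] characterize minimax risk up to constant factors for linear and separable functionals, and Zeng et al. [ZBHK24] study rates for treatment effects with a large discrete covariate. To our knowledge, the exact constant was not known for nets whose sparse rows overlap.

## 6 Conclusion

**Further Extensions:** Theorem 2 keeps the graph fixed, excludes rare evidence, and gives no rate of convergence. When far more than $m$ entries have positive probability, its lower bound uses closeness of priors. We do not know whether total variation neighbourhoods suffice there. For non-decomposable graphs, the value of the local minimax risk remains open. We have not treated incomplete data or learned structures, and we report no experiments.

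**Contributions:** This paper identifies the optimal error-bar for a fixed decomposable structure and non-rare evidence, with no restriction on domain sizes. The maximum likelihood response remains locally minimax even when the tables cannot be learned. Its variance comes from inference in a doubled net, and it moves from the delta-method value to the complete-structure value as the rows empty. Decomposable structures are exactly those for which one rule is optimal at every net.
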